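\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Typicality Graphs:\\ Universality and the Role of the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The typicality graph of a finite source is known to contain \emph{some} bipartite graph with prescribed sizes and degrees, over a range of rates. We ask when it contains \emph{every} such graph, for tolerances $\lambda_n\to0$ with $n\lambda_n^2\to\infty$. For nearly semi-regular graphs whose larger side has degree at most a constant $D$, we find the single-letter rate region when a vanishing fraction of the vertices may be deleted. For equal rates and a strictly positive source, no deletion is needed. As $D$ grows, these regions decrease to the region of nearly complete subgraphs. That limit is the rate region for containing all $D_n$-degenerate graphs if $D_n\to\infty$ and $\log(2+D_n/n)\ll n\lambda_n^2$. If $\log(2+D_n/n)\gg n\lambda_n^2$, the region is that of complete subgraphs. All regions are exact up to their boundaries.
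\end{abstract}

\section{Introduction}
Joint typicality turns a pair of correlated sources into a bipartite graph. The typical $X$-sequences of length $n$ form one side, the typical $Y$-sequences form the other, and the jointly typical pairs are the edges. Correlated messages can also be described by a bipartite graph \cite{pcr}. Giving them distinct, jointly typical codewords amounts to finding a copy of the message graph inside the typicality graph.

Nazari, Krithivasan, Pradhan, Anastasopoulos and Venkataramanan \cite{source} constructed, for each auxiliary variable $U$, a subgraph with vertex rates $H(X|U)$, $H(Y|U)$ and degree rates $H(X|Y,U)$, $H(Y|X,U)$. Their Proposition~2 thus supplies one graph with these rates. A message graph, however, is given in advance. This paper studies how far ``one graph'' can be improved to ``every graph''. Writing $\lambda_n$ for the typicality tolerance, we consider three questions.
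\begin{itemize}
\item What rates are possible when the vertices on the larger side have degree at most a constant $D$? The answer is a region $\cR_D$ defined through $D$ conditionally independent copies of $Y$. In general we allow a vanishing fraction of vertices to be deleted. For equal vertex rates and a strictly positive source this is unnecessary. Random graphs obey a second single-letter region, which can be larger.
\item What happens when the degree $D_n$ grows slowly? If $D_n\to\infty$ and $\log(2+D_n/n)=o(n\lambda_n^2)$, the answer is the region $\cR_\infty$ of nearly complete subgraphs in \cite[Proposition~3]{source}.
\item What happens at higher degrees? If $\log(2+D_n/n)/(n\lambda_n^2)\to\infty$, a random graph is as hard to embed, in terms of rates, as the complete bipartite graph. This covers all positive degree rates.
\end{itemize}
For example, the typicality graph of two independent fair bits has edge density tending to one. Yet with high probability it does not contain a random graph with $2^{0.51n}$ vertices on each side and degree $2^{0.01n}$.

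The closest earlier results concern dense subgraphs. Han and Kobayashi \cite{hk} studied rectangles in which almost all pairs are jointly typical. Yu, Anantharam and Chen \cite{yac} determined the maximal density exponent and the biclique region for the graph of an exact joint type. Their biclique region is the answer to our third question. We show that its converse persists when a tolerance is allowed and the biclique is replaced by a sparse random graph. We are not aware of earlier work on the regions $\cR_D$.

Three cases remain open here: the window $\log(2+D_n/n)=\Theta(n\lambda_n^2)$, the need for deletion at constant degree in general, and the exact region when both sides have bounded degree. For the last, we find the order of the correction to $\cR_\infty$ at equal rates for a binary symmetric source.

Section II collects the tools. Section III defines the graphs and the regions, and Section IV contains the main results.

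\section{Preliminaries}
Let $P=P_{XY}$ be a distribution on a product $\cX\times\cY$ of finite sets. Logarithms are to base 2, $h$ is the binary entropy function, and $[D]=\{1,\dots,D\}$. Bold letters denote sequences of length $n$, and $N(a,b|\bx,\by)$ counts the positions $i$ with $(x_i,y_i)=(a,b)$.

\begin{defi}[\cite{ck}]
A sequence is $\lambda$-typical for a distribution if every letter's frequency is within $\lambda$ of its probability, and no letter of probability zero occurs. A pair $(\bx,\by)$ is jointly $\lambda$-typical if it is $\lambda$-typical for $P$.
\end{defi}

We use standard type counting, Hoeffding's inequality, and the bound $2^{o(n)}$ on the size of a Hamming ball of radius $o(n)$. We also need four facts.

\textbf{Fact 1} (Carath\'eodory). If $\Sigma$ is compact and $\phi:\Sigma\to\mathbb R^k$ is continuous, then the convex hull of $\phi(\Sigma)$ is compact. Thus any sequence of finite averages of $\phi$ has a subsequence converging to a finite average of $\phi$.

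In our applications, $\Sigma$ is a set of conditional laws given $U=u$, and $\phi$ lists marginals and entropies. If a nonnegative coordinate of $\phi$ has averages tending to zero, then it vanishes at each point used in the limiting average.

\textbf{Fact 2} (local lemma \cite{as}). Consider finitely many events, each determined by some of a family of independent variables. Suppose that for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none of the events occurs.

\textbf{Fact 3} (\cite{spencer} combined with \cite{lsv}). There is an absolute constant $C_0$ such that, for every $m\times n$ matrix $W$ with entries in $[-1,1]$ and every $\theta\in[0,1]^n$, some $\chi\in\{0,1\}^n$ satisfies
\[ \|W(\chi-\theta)\|_\infty\le C_0\sqrt{n\log(2+m/n)}. \]

\textbf{Fact 4} (Margulis, Gabber and Galil; see \cite[Section 8]{hlw}). There is $\sigma<1$ such that, for every perfect square $M$, some 8-regular multigraph on $M$ vertices has a transition matrix within $\sigma$, in operator norm, of the matrix with all entries $1/M$.

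\section{Typicality graphs and rate regions}
\begin{defi}[\cite{source}]
The left vertices of $G_n$ are the $\epsilon_{1n}$-typical sequences for $P_X$, and its right vertices are the $\epsilon_{2n}$-typical sequences for $P_Y$. Its edges are the jointly $\lambda_n$-typical pairs of vertices.
\end{defi}

Throughout, all three tolerances tend to zero, $n\lambda_n^2\to\infty$, and $\epsilon_{1n},\epsilon_{2n}\ge\lambda_n$.

\begin{defi}
$G_n$ \emph{contains} a bipartite graph $F$ if the left and right vertices of $F$ can be mapped injectively to left and right vertices of $G_n$ so that edges go to edges. It \emph{nearly contains} a sequence $F_n$ if it contains $F_n$ after the deletion of a fraction $o(1)$ of the left vertices of $F_n$.
\end{defi}

\begin{defi}
A \emph{$D$-extension} of $P$ is a tuple of finite-valued variables $(U,X,Y_1,\dots,Y_D)$ such that each $(X,Y_j)$ has law $P$, and $Y_1,\dots,Y_D$ are conditionally i.i.d.\ given $U$. We write $Y_J=(Y_j)_{j\in J}$ and define four sets of nonnegative pairs $(R_X,R_Y)$.
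\begin{enumerate}
\item $\cR_D$: some $D$-extension satisfies
\begin{equation}\label{eq:RD}
R_X\le H(X|U),\quad R_Y\le H(Y_1|U),\quad R_X-R_Y\le H(X|U,Y_{[D]}).
\end{equation}
\item $\cR'_D$: some $D$-extension satisfies
\begin{equation}\label{eq:RDp}
R_Y\le H(Y_1|U),\qquad R_X\le |J|R_Y+H(X|U,Y_J)\quad\text{for all }J\subseteq[D].
\end{equation}
\item $\cR_\infty$: $R_X\le H(X|U)$ and $R_Y\le H(Y|U)$ for some finite Markov chain $X-U-Y$ with $(X,Y)\sim P$.
\item $\cR_c$: the same, with the further condition that, given any value of $U$, at least one of $X,Y$ is constant.
\end{enumerate}
\end{defi}

The region $\cR_\infty$ is that of \cite[Proposition~3]{source}. Grouping the values of $U$ according to which variable is constant identifies $\cR_c$ with the region in \cite[Theorem~2]{yac}.

\begin{prop}\label{prop:basic}
These regions are compact and convex. Moreover $\cR_1\supseteq\cR_2\supseteq\cdots$ and $\bigcap_D\cR_D=\cR_\infty\supseteq\cR_c$.
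\end{prop}
\begin{IEEEproof}
Fact 1 gives compactness, and time sharing gives convexity. Dropping $Y_{D+1}$ shows that $\cR_{D+1}\subseteq\cR_D$. A chain $X-U-Y$ yields a $D$-extension with $X,Y_1,\dots,Y_D$ conditionally independent given $U$, so $\cR_\infty\subseteq\cR_D$. Conversely, every $D$-extension satisfies
\[ \sum_j I(X;Y_j|U)\le I(X;Y_{[D]}|U)\le\log|\cX|. \]
Choose $j$ with $I(X;Y_j|U)\le D^{-1}\log|\cX|$, let $D\to\infty$, and apply Fact 1.
\end{IEEEproof}

\section{Families of graphs contained in typicality graphs}
We name the sides so that $R_X\ge R_Y>0$. The random graph $\Gamma_n(D)$ has $\lfloor2^{nR_X}\rfloor$ left vertices and $\lfloor2^{nR_Y}\rfloor$ right vertices. Each left vertex is joined to $D$ right vertices chosen independently and uniformly, and repeated edges are merged. The two sides of the graph being embedded have sizes $M_X$ and $M_Y$.

\subsection{Graphs of bounded left degree}
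\begin{defi}
A sequence $F_n$ is \emph{$(R_X,R_Y,D)$-admissible} if $M_X\le2^{nR_X+o(n)}$, $M_Y\le2^{nR_Y+o(n)}$, all left degrees are at most $D$, and the largest right degree $K_n$ is at most $2^{n(R_X-R_Y)+o(n)}$.
\end{defi}

Following \cite[Definition~4]{source}, a sequence has rates $(R_X,R_Y,R'_X,R'_Y)$ if its sides have sizes $2^{nR_X+o(n)}$ and $2^{nR_Y+o(n)}$, its right degrees are $2^{nR'_X+o(n)}$, and its left degrees are $2^{nR'_Y+o(n)}$. Every such nearly semi-regular sequence with left degrees at most $D$ is admissible.

\begin{prop}\label{prop:fixed}
Fix $D\ge1$.
\begin{enumerate}
\item If $(R_X,R_Y)$ is interior to $\cR_D$, then $G_n$ nearly contains every admissible sequence $F_n$.
\item Suppose in addition that $R_X=R_Y$, and that either $P$ is strictly positive or $\log(K_n+1)=o(n\lambda_n^2)$. Then $G_n$ contains $F_n$ for all large $n$.
\item If $(R_X,R_Y)\notin\cR_D$, there is an explicit, nearly semi-regular, admissible sequence that $G_n$ does not nearly contain, even along a subsequence. When $R_X=R_Y$, its right degrees can grow arbitrarily slowly.
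\end{enumerate}
\end{prop}

\begin{prop}\label{prop:random}
Fix $D\ge1$ and let $R_X>R_Y$. Consider the event that $G_n$ contains $\Gamma_n(D)$ after at most a fraction $\beta_n$ of the left vertices is deleted. If $(R_X,R_Y)$ is interior to $\cR'_D$, its probability tends to one for some $\beta_n\to0$. If $(R_X,R_Y)\notin\cR'_D$, its probability tends to zero for every $\beta_n\to0$.
\end{prop}

Both direct parts use the following random labeling. Fix a $D$-extension with law $Q$, discard the values of $U$ of probability zero, and fix $\bu$ with type within $O(1/n)$ of $Q_U$. Give each left vertex $v$ an ordered list $(w_1,\dots,w_D)$ of distinct vertices, consisting of its neighbors and, if necessary, dummy vertices private to $v$. Label all right and dummy vertices independently by $\bY(w)\sim\prod_iQ_{Y_1|U}(\cdot|u_i)$. Then, using randomness private to $v$, draw
\[ \bX(v)\sim\prod_i Q_{X|U,Y_{[D]}}\big(\cdot\,|\,u_i,Y_i(w_1),\dots,Y_i(w_D)\big). \]

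Let $\lambda_n\le\delta_n\to0$. Call $v$ \emph{regular} if the joint type of $(\bu,\bX(v),\bY(w_1),\dots,\bY(w_D))$ is within $\delta_n$ of $Q$ in $\ell_1$. Call a right vertex $w$ regular if the same holds for $(\bu,\bY(w))$ and $Q_{UY_1}$. Two distinct non-dummy vertices on the same side \emph{clash} if both are regular and their labels are within Hamming distance $n\sqrt{\delta_n}$.

\begin{lemma}\label{lem:label}
The following bounds hold uniformly over the graph.
\begin{enumerate}
\item A vertex is irregular with probability $e^{-\Omega(n\delta_n^2)}$.
\item Two right vertices clash with probability at most $2^{-nH(Y_1|U)+o(n)}$.
\item Let $J$ be the set of $j$ such that the $j$th entry of the list of $v$ is also in the list of $v'$. Then $v,v'$ clash with probability at most $2^{-nH(X|U,Y_J)+o(n)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first bound is Hoeffding's inequality. For the third, condition on the labels of $v'$ and of all vertices in its list. The other labels in the list of $v$ keep their original independent laws. Hence the letters of $\bX(v)$ are independent and are drawn from $Q_{X|U,Y_J}$. Every value of $\bX(v)$ compatible with regularity therefore has conditional probability at most $2^{-nH(X|U,Y_J)+o(n)}$. Only $2^{o(n)}$ values lie within distance $n\sqrt{\delta_n}$ of $\bX(v')$. The second bound follows in the same way.
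\end{IEEEproof}

Both converses use the next lemma.

\begin{lemma}\label{lem:conv}
Let $F_n$ have sides of sizes $2^{nR_X+o(n)}$ and $2^{nR_Y+o(n)}$. Suppose each left vertex has a list of $D$ neighbors, repetitions allowed, and the list $(W_1,\dots,W_D)$ of a uniform left vertex satisfies
\begin{equation}\label{eq:mix}
\max_{S_1,\dots,S_D}\Big|\Pr(W_j\in S_j\text{ for all }j)-\prod_j\frac{|S_j|}{M_Y}\Big|\to0,
\end{equation}
where the $S_j$ are sets of right vertices. Suppose $W_J$ takes at most $2^{n\ell_J+o(n)}$ values for each $J\subseteq[D]$. If $G_n$ nearly contains $F_n$ along a subsequence, then some $D$-extension satisfies $R_Y\le H(Y_1|U)$ and $R_X\le\ell_J+H(X|U,Y_J)$ for all $J$.
\end{lemma}
\begin{IEEEproof}
Choose a surviving left vertex uniformly. Let $\bX$ be its image, and let $\bY_1,\dots,\bY_D$ be the images of its list. Let $q_i$ be the joint law of their $i$th letters. Let $r_i$ be the law of the $i$th letter of the image of a uniform right vertex.

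Only a fraction $o(1)$ of the left vertices was deleted, so \eqref{eq:mix} shows that the $\cY^D$-marginal of $q_i$ is within $o(1)$ of $r_i^{\otimes D}$, uniformly in $i$. Every pair $(\bX,\bY_j)$ is jointly typical, so each $(X,Y_j)$-marginal of $\frac1n\sum_iq_i$ tends to $P$. Injectivity gives $\sum_iH(r_i)\ge\log M_Y$ and
\[ \sum_iH_{q_i}(X|Y_J)\ge H(\bX|\bY_J)\ge H(\bX)-H(\bY_J)\ge n(R_X-\ell_J)-o(n). \]
Apply Fact 1 to the averages over the pairs $(q_i,r_i)$, including among the coordinates of $\phi$ the distance between the $\cY^D$-marginal of $q$ and $r^{\otimes D}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:fixed}]
\textbf{Near containment.} For small $\gamma>0$ we have $(R_X+2\gamma,R_Y+\gamma)\in\cR_D$. So some $D$-extension makes all three inequalities in \eqref{eq:RD} strict. A left vertex shares a neighbor with at most $DK_n$ others, and $H(X|U,Y_J)\ge H(X|U,Y_{[D]})$. By Lemma \ref{lem:label}, the probabilities of all clashes involving a given vertex sum to $2^{-\Omega(n)}$.

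Take $\delta_n=\lambda_n$. Delete each left vertex that is irregular, is involved in a clash, or has a neighbor involved in a clash. The expected fraction deleted is $o(1)$. The surviving left vertices and their neighbors are regular, their labels are distinct on each side, and their edges are jointly typical. Pairs of letters of probability zero are never generated. The other right vertices are now isolated. Since $R_Y<H(Y)$, they can be sent to unused typical sequences.

\textbf{Containment.} Suppose first that $\log(K_n+1)=o(n\lambda_n^2)$, and keep $\delta_n=\lambda_n$. The labeling uses one independent variable per vertex. Each irregularity or clash depends on at most $2(D+1)$ variables. The events depending on any one variable have total probability at most
\begin{equation}\label{eq:lll}
(K_n+1)\big(e^{-\Omega(n\delta_n^2)}+2^{-\Omega(n)}\big)=o(1).
\end{equation}
Fact 2 gives a labeling with no irregular vertex and no clash, which is an embedding.

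Now suppose that $P$ is strictly positive. Then $P$ is a mixture of point masses and the uniform distribution, with positive weight on the latter. This gives a $D$-extension in which $(X,Y_{[D]})$ has full support. By time sharing it with a small weight, we may assume that our extension has full support on $\cX\times\cY^D$ and still satisfies the strict inequalities. As $\log(K_n+1)=o(n)$, we can choose $\delta_n\to0$ so that \eqref{eq:lll} holds. We again obtain a labeling with no irregular vertex and no clash. It remains to correct its types.

Fix a joint $n$-type $T$ within $O(1/n)$ of $P$. Change $O(n\delta_n)$ letters in each label so that all left labels have type $T_X$, and all right and dummy labels have type $T_Y$. Consider a left label $\bx$ with list labels $\by_1,\dots,\by_D$. Each integer matrix $nT-N(\cdot,\cdot|\bx,\by_j)$ has zero row and column sums and entries $O(n\delta_n)$. It is therefore a sum of $O(n\delta_n)$ matrices of the form $(e_a-e_{a'})(e_b-e_{b'})^{\mathsf T}$.

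To add one such matrix to the $j$th count, find two positions at which $(\bx,\by_j)$ reads $(a',b)$ and $(a,b')$, and at which each other $\by_k$ has equal letters. Swap the letters of $\bx$ in these positions. The other $D-1$ counts are unchanged. Every pattern in $\cX\times\cY^D$ occurs $\Omega(n)$ times and only $o(n)$ changes are made, so such positions always exist. At the end every edge has joint type $T$. Each label has moved by $O(n\delta_n)=o(n\sqrt{\delta_n})$, so the labels on each side are still distinct.

\textbf{Converse.} Let $M_Y$ be the largest square not exceeding $2^{nR_Y}$, and put the multigraph of Fact 4 on the right vertices. Let $k\to\infty$ with $k=o(n)$. For each walk of length $(D-1)k$, create $m=\lceil2^{n(R_X-R_Y)}\rceil$ left vertices. Join them to the positions of the walk at times $0,k,\dots,(D-1)k$. The right degrees lie between $8^{(D-1)k}m$ and $D8^{(D-1)k}m$, so the sequence has the stated properties.

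The probability in \eqref{eq:mix} is a quadratic form, at the constant unit vector, of a product of $D$ coordinate projections and $D-1$ copies of the $k$-step transition matrix. Replacing these copies one at a time by the averaging matrix changes it by at most $(D-1)\sigma^k$. Thus \eqref{eq:mix} holds. There are $2^{nR_Y+o(n)}$ walks, so Lemma \ref{lem:conv} applies with $\ell_\emptyset=0$ and $\ell_J=R_Y$ for $J\ne\emptyset$. Near containment would give \eqref{eq:RD}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:random}]
At an interior point, $(R_X+(D+1)\gamma,R_Y+\gamma)\in\cR'_D$ for small $\gamma>0$, so \eqref{eq:RDp} can be made strict. First delete the left vertices with a repeated choice; their expected fraction is $o(1)$. Label the rest with $\delta_n=\lambda_n$. Two left vertices have a prescribed overlap $J$ with probability at most $(D/M_Y)^{|J|}$. A given left vertex is therefore involved in a clash with probability at most
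\[ \sum_{J\subseteq[D]}M_X(D/M_Y)^{|J|}\,2^{-nH(X|U,Y_J)+o(n)}=o(1). \]
Delete vertices as in the previous proof and apply Markov's inequality.

For the converse, apply Hoeffding's inequality and a union bound over the $2^{DM_Y}$ choices of sets. With probability tending to one, the maximum in \eqref{eq:mix} is at most $\sqrt{DM_Y/M_X}=o(1)$. Now use Lemma \ref{lem:conv} with $\ell_J=|J|R_Y$.
\end{IEEEproof}

\subsection{Graphs of growing degree}
\begin{defi}
A graph is \emph{$D$-degenerate} if its vertices can be ordered so that each has at most $D$ earlier neighbors.
\end{defi}

Any graph with left degrees at most $D$, such as $\Gamma_n(D)$, is $D$-degenerate. No vertices are deleted in this subsection.

\begin{prop}\label{prop:grow}
Let $D_n\to\infty$ and $\kappa_n=\log(2+D_n/n)/(n\lambda_n^2)$. Suppose that either $\kappa_n\to0$ and $\cR=\cR_\infty$, or $\kappa_n\to\infty$ and $\cR=\cR_c$.
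\begin{enumerate}
\item If $(R_X,R_Y)$ is interior to $\cR$, then for all large $n$, $G_n$ contains every $D_n$-degenerate bipartite graph with $M_X\le2^{nR_X}$ and $M_Y\le2^{nR_Y}$.
\item If $(R_X,R_Y)\notin\cR$, then the probability that $G_n$ contains $\Gamma_n(D_n)$ tends to zero.
\end{enumerate}
\end{prop}

For $\kappa_n\to0$ we show that \emph{any} $D_n$ vertices in a suitable conditionally typical set have a common neighborhood of full rate. Dependent random choice \cite{fs} is another route to part 1, but it passes to a subgraph. Our tool is a counting form of Spencer's theorem for product distributions. Its proof combines the entropy method of discrepancy theory \cite{spencer,as} with a restriction to a subcube, as in \cite{glmwz}.

\begin{lemma}\label{lem:spencer}
Let $p=\prod_ip_i$ be a distribution on $\cX^n$ in which all nonzero $p_i(a)$ are at least a fixed $\pi>0$. For $j\in[m]$ let $f_j(\bx)=\sum_if_{ji}(x_i)$, with $0\le f_{ji}\le1$. Suppose $s\to\infty$, $s\le\sqrt n$ and $\log(2+m/n)=o(s^2)$. Then at least $2^{H(p)-o(n)}$ sequences in the support of $p$ satisfy
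\begin{equation}\label{eq:disc}
|f_j(\bx)-\E_pf_j|\le s\sqrt n\quad\text{for all }j.
\end{equation}
The term $o(n)$ is uniform in $p$ and the functions.
\end{lemma}
\begin{IEEEproof}
Let $b_j(\bx)$ be a nearest integer to $2(f_j(\bx)-\E_pf_j)/(s\sqrt n)$. Hoeffding's inequality gives $p(|b_j|\ge k)\le2e^{-k^2s^2/8}$ for $k\ge1$. Hence $H(b_j)\le e^{-s^2/10}$ for large $s$. Put $\Delta=1+me^{-s^2/10}=o(n)$. The vector $(b_j)_j$ has entropy at most $\Delta$, so it is constant on a subset $S$ of the support with $p(S)\ge2^{-\Delta}$. On $S$, each $f_j$ varies by at most $s\sqrt n/2$.

Let $\epsilon=\sqrt{\Delta/n}$. Consider the sets $C$ of positive probability obtained by fixing the letters in a set $I$ of positions. Choose one maximizing $p(S|C)(1-\epsilon)^{|I|}$. Comparison with $I=\emptyset$ gives $|I|\le\Delta/\epsilon=\epsilon n$ and
\[ p(S\cap C)\ge2^{-\Delta}\pi^{|I|}=2^{-o(n)}. \]
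Hoeffding's inequality for $\log p(\bx)$ then gives $|S\cap C|\ge2^{H(p)-o(n)}$. Let $\nu=p(\cdot|S\cap C)$, with marginals $\nu_i$. Fixing one more letter $x_i=a$ multiplies $p(S|C)$ by $\nu_i(a)/p_i(a)$. By maximality, $(1-\epsilon)\nu_i\le p_i$ for $i\notin I$.

For $\bx\in S\cap C$ define
\[ z_i=p_i+(1-\epsilon)(e_{x_i}-\nu_i), \]
where $e_a$ is the point mass at $a$. For $i\in I$ we have $z_i=p_i$, and for $i\notin I$ we have $z_i\ge(1-\epsilon)e_{x_i}$. So $z=\prod_iz_i$ is a distribution within the support of $p$. It satisfies
\[ |\E_zf_j-\E_pf_j|=(1-\epsilon)|f_j(\bx)-\E_\nu f_j|\le s\sqrt n/2. \]
If $f_0$ denotes Hamming distance from $\bx$, then also $\E_zf_0\le2\epsilon n$.

We round $z$ to a sequence. Write each $z_i$ that is not a point mass as $\theta_ie_{a_i}+(1-\theta_i)z'_i$, where $\theta_i=z_i(a_i)>0$. By Fact 3 we can replace each such $z_i$ by $e_{a_i}$ or $z'_i$ while changing the means of $f_0,\dots,f_m$ by at most $C_0\sqrt{n\log(2+(m+1)/n)}=o(s\sqrt n)$. After at most $|\cX|-1$ rounds we reach a sequence $\bx'$ that satisfies \eqref{eq:disc} and lies within distance $o(n)$ of $\bx$. Each $\bx'$ arises from at most $2^{o(n)}$ sequences $\bx$.
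\end{IEEEproof}

The converse for $\kappa_n\to\infty$ needs a stable form of the biclique bound of \cite{yac}. The first step below is a standard conditioning argument \cite{ahl,rt}. The second reads the two sequences in opposite directions. Courtade, Fathi and Mikulincer \cite{cfm} use a time reversal of this kind in Gaussian space. Rao and Yehudayoff \cite{ry} prove related anticoncentration bounds for binary inner products.

\begin{lemma}\label{lem:collapse}
Let $\cA\subseteq\cX^n$ and $\cB\subseteq\cY^n$ have sizes at least $2^{nR_X-o(n)}$ and $2^{nR_Y-o(n)}$, for infinitely many $n$. Suppose that at most a fraction $\mu_n$ of $\cA\times\cB$ fails to be jointly $\lambda_n$-typical, where $\log(1/\mu_n)/(n\lambda_n^2)\to\infty$. Then $(R_X,R_Y)\in\cR_c$.
\end{lemma}
\begin{IEEEproof}
Put $\tau=\lambda_n\sqrt n$, and let $\bX,\bY$ be independent and uniform on $\cA,\cB$. In this proof, subscripts denote positions.

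\textbf{Conditioning.} Starting from $S=\emptyset$, add a position $j$ to $S$ whenever $\sum_iI(X_i;X_j|X_S)>\tau$. Each addition lowers $\sum_iH(X_i|X_S)$ by more than $\tau$. The process thus stops with $|S|=O(n/\tau)=o(n)$ and $\sum_{i,j}I(X_i;X_j|X_S)\le n\tau$. Let $\Sigma_a$ be the covariance matrix of $(1\{X_i=a\})_i$ given $X_S$. Pinsker's inequality gives $\E\sum_a\|\Sigma_a\|_F^2\le|\cX|n\tau$. Define $S'$ and $\Sigma'_b$ in the same way for $\bY$.

By Markov's inequality and a union bound, some values of $X_S$ and $Y_{S'}$ have all of the following properties:
\begin{itemize}
\item they retain fractions at least $|\cX|^{-|S|}/10$ of $\cA$ and $|\cY|^{-|S'|}/10$ of $\cB$;
\item all $\|\Sigma_a\|_F^2$ and $\|\Sigma'_b\|_F^2$ are $O(n\tau)$;
\item the conditional fraction of atypical pairs is at most $10\mu_n$.
\end{itemize}
Condition on these values from now on.

Let $t$ be a uniform position, $U=(t,X_{<t},Y_{>t})$ and $(X,Y)=(X_t,Y_t)$. Then $X-U-Y$ is a Markov chain, and the law of $(X,Y)$ tends to $P$. The chain rule gives $H(X|U)\ge R_X-o(1)$ and $H(Y|U)\ge R_Y-o(1)$. By Fact 1 it suffices to show, for all $a,b$, that
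\[ V:=\E\big[\operatorname{Var}(1\{X=a\}|U)\operatorname{Var}(1\{Y=b\}|U)\big]\to0. \]

\textbf{Change of measure.} Let $A_i=1\{X_i=a\}$ and $B_i=1\{Y_i=b\}$. Set
\[ \xi_i=A_i-\E[A_i|X_{<i}],\qquad \eta_i=B_i-\E[B_i|Y_{>i}],\qquad L_\theta=\prod_i(1+\theta\xi_i\eta_i) \]
for $0\le\theta\le1$. Then $L_\theta\ge0$ and $nV=\sum_i\E\xi_i^2\,\E\eta_i^2$.

Integrating out $X_n,X_{n-1},\dots$ in turn shows that the product of the factors with index above $i$ has mean one given $(X_{\le i},\bY)$. Integrating out $Y_1,Y_2,\dots$ shows that the product of those with index below $i$ has mean one given $(\bX,Y_{\ge i})$. In particular, $\E[L_\theta|\bX]=\E[L_\theta|\bY]=1$. Removing first the factors above $i$ and then those below $i$, we get
\[ \E[L_\theta A_iB_i]=\E[(1+\theta\xi_i\eta_i)A_iB_i]=\E A_i\,\E B_i+\theta\,\E\xi_i^2\,\E\eta_i^2. \]

Let $(\bX',\bY')$ be an independent copy of $(\bX,\bY)$, and put $Z=\sum_i(A_i-A'_i)(B_i-B'_i)$. Then
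\[ \E[L_\theta Z]=\theta nV,\qquad \E Z^2=4\operatorname{tr}(\Sigma_a\Sigma'_b)=O(n\tau). \]
Outside an event of probability at most $40\mu_n$, all four pairs in $\{\bX,\bX'\}\times\{\bY,\bY'\}$ are typical, and then $|Z|\le4n\lambda_n$. For $|z|\le1/8$ we have $(1+z)^4\le(1+4z)e^{14z^2}$. Hence $\E L_\theta^4\le e^{14n\theta^2}\E L_{4\theta}=e^{14n\theta^2}$ for $\theta\le1/8$.

Take $\theta=K\lambda_n$ with $K$ fixed. H\"older's inequality on the exceptional event gives
\[ Kn\lambda_nV\le4n\lambda_n+O(\sqrt{n\tau})\,e^{4K^2\tau^2}(40\mu_n)^{1/4}. \]
Since $n\lambda_n=\tau\sqrt n$ and $\log(1/\mu_n)/\tau^2\to\infty$, it follows that $\limsup V\le4/K$. Let $K\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:grow}]
\textbf{Direct part.} Choose $U$ as in the definition of $\cR$, with $R_X<H(X|U)$ and $R_Y<H(Y|U)$. Let $\cU$ be its support, and fix $\bu\in\cU^n$ with type within $O(1/n)$ of $P_U$.

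If $\cR=\cR_c$, take conditional type classes given $\bu$ that approximate $P_{X|U}$ and $P_{Y|U}$ within $O(1/n)$ and respect their supports. On the positions carrying any one value of $U$, one of the two classes is constant. So all pairs have the same joint type, within $O(1/n)$ of $P$. The two classes span a complete subgraph of sufficient size.

If $\cR=\cR_\infty$, put $c=1/(|\cU|+2)$ and $p=\prod_iP_{X|U}(\cdot|u_i)$. Let $\cA$ consist of the $\bx$ in the support of $p$ such that
\[ |N(u,a|\bu,\bx)-N(u|\bu)P_{X|U}(a|u)|\le cn\lambda_n\quad\text{for all }u,a. \]
Define $\cB\subseteq\cY^n$ likewise. For large $n$, both are sets of vertices of $G_n$.

Take any sequences $\by_1,\dots,\by_k\in\cB$ with $k\le D_n$. By the Markov property, the $p$-mean of $N(a,b|\bx,\by_j)$ is within $|\cU|cn\lambda_n+O(1)$ of $nP(a,b)$. Apply Lemma \ref{lem:spencer} with $s=c\lambda_n\sqrt n$ to these counts and to the counts $N(u,a|\bu,\bx)$. There are $O(D_n)$ functions, so $\kappa_n\to0$ gives the hypothesis. We obtain $2^{nH(X|U)-o(n)}$ common neighbors of the $\by_j$ in $\cA$. The support conditions exclude pairs of letters of probability zero. The same holds with the sides exchanged. We can therefore embed the vertices one at a time in a degeneracy order, always choosing an unused common neighbor in $\cA$ or $\cB$.

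\textbf{Converse for $\cR_\infty$.} For sets $S$ of left and $S'$ of right vertices, consider the fraction of the $M_XD_n$ choices that go from $S$ to $S'$. It differs from $|S||S'|/(M_XM_Y)$ by more than $2/\sqrt{D_n}$ with probability at most $2e^{-8M_X}$. There are at most $4^{M_X}$ pairs of sets, so with probability tending to one no such deviation occurs.

Suppose graphs with this property embed for infinitely many $n$. Let $p_i,r_i$ be the laws of the $i$th letter of the image of a uniform left and a uniform right vertex. Averaging the joint type over all choices shows that $\frac1n\sum_ip_i\otimes r_i\to P$. Also $\sum_iH(p_i)\ge\log M_X$ and $\sum_iH(r_i)\ge\log M_Y$. Fact 1 gives $(R_X,R_Y)\in\cR_\infty$.

\textbf{Converse for $\cR_c$.} Fix injective maps of the two sides into $G_n$. Let $\mu(v)$ be the fraction of right images not adjacent to the image of $v$, and let $\mu$ be the average of $\mu(v)$. These maps embed $\Gamma_n(D_n)$ with probability
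\[ \prod_v(1-\mu(v))^{D_n}\le e^{-\mu M_XD_n}. \]
There are at most $(|\cX||\cY|)^{nM_X}$ pairs of maps. Hence, with probability tending to one, every embedding has $\mu\le(1+\ln|\cX||\cY|)\,n/D_n$. Since $\kappa_n\to\infty$, Lemma \ref{lem:collapse} rules out such maps for large $n$ when $(R_X,R_Y)\notin\cR_c$.
\end{IEEEproof}

We can now say how far \cite[Proposition~2]{source} extends to all graphs with positive degree rates.

\begin{cor}
Let $0<R'_Y\le R_Y$ and $R'_X=R_X-R_Y+R'_Y$. If $(R_X,R_Y)$ is interior to $\cR_c$, every sequence of rates $(R_X,R_Y,R'_X,R'_Y)$ is contained in $G_n$ for all large $n$. If $(R_X,R_Y)\notin\cR_c$, some such sequence is contained for only finitely many $n$.
\end{cor}
\begin{IEEEproof}
The complete subgraph constructed above gives the first claim. For the second, take $D_n=\lfloor2^{nR'_Y}\rfloor$, so that $\kappa_n\to\infty$. Standard concentration bounds show that, with probability tending to one, $\Gamma_n(D_n)$ has left degrees $\Theta(D_n)$ and right degrees $\Theta(M_XD_n/M_Y)$. Apply Proposition \ref{prop:grow}.
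\end{IEEEproof}

\subsection{The binary symmetric source}
Let $X,Y$ be uniform signs with $\Pr(X\ne Y)=d\in(0,1/2)$. Put $\varrho=1-2d$ and $\alpha=(1-\sqrt\varrho)/2$. Let $R_D$, $R_\infty$ and $R_c$ be the largest $R$ such that $(R,R)$ lies in $\cR_D$, $\cR_\infty$ and $\cR_c$, respectively. All smaller positive $R$ give interior points. For $\cR_D$ this follows by time sharing with $U=Y$, which makes the last entropy in \eqref{eq:RD} positive. These three numbers are therefore thresholds for containment without deletion.

Let $\bar R_D$ be the supremum of the $R$ such that $G_n$ eventually contains all bipartite graphs of maximum degree at most $D$ with at most $2^{nR}$ vertices per side. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{prop}
For this source the following hold.
\begin{enumerate}
\item $R_D=1$ if and only if $1-2d\le2^{1-D}\binom{D-1}{\lfloor(D-1)/2\rfloor}$.
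\item $R_\infty=h(\alpha)$ and $R_c=h(d)/2$.
\item As $D\to\infty$,
\[ R_D=h(\alpha)+\frac{1+o(1)}{2\sqrt D}\sqrt{\frac{2d}{1-2d}}\;\varphi(\Phi^{-1}(\alpha))\log\frac{1-\alpha}{\alpha}. \]
\item As $D\to\infty$, $\bar R_D=h(\alpha)+\Theta(D^{-1/2})$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Write $\bar Y=\frac1D\sum_jY_j$.

1) If $R_D=1$, the $Y_j$ are independent uniform signs. Then $\varrho=\E[X\bar Y]\le\E|\bar Y|$, and $\E|\bar Y|$ is the stated binomial expression. Conversely, take $U$ constant and let $X$ be the majority of the $Y_j$, with ties broken at random. Flip it independently with the probability that lowers the correlation to $\varrho$.

2) The value of $R_\infty$ goes back to Wyner's calculation \cite{wyner}; we need the following form of it. The function
\[ g(s)=h\Big(\frac{1-\sqrt s}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{s^k}{2k(2k-1)} \]
is decreasing and strongly concave on $[0,1]$. For random $a,b\in[-1,1]$ with $\E[ab]\ge s\ge0$, it follows that
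\begin{equation}\label{eq:g}
\tfrac12\E[g(a^2)+g(b^2)]\le g\big(\tfrac12\E[a^2+b^2]\big)\le g(s).
\end{equation}
Taking $a=\E[X|U]$ and $b=\E[Y|U]$ gives $R_\infty\le g(\varrho)=h(\alpha)$. Equality holds when $U$ is a uniform sign and $a=b=U\sqrt\varrho$.

For $\cR_c$, the sum $H(X|U)+H(Y|U)$ equals the conditional entropy of the product $X\cdot Y$, which is at most $h(d)$. Letting $U$ reveal $X$ or $Y$, each with probability $1/2$, attains $h(d)/2$ on both sides. The upper bound also holds at $d=1/2$, which gives the example in Section I.

3) Let $\psi_D(a,b)$ be the largest value of $\sqrt D\operatorname{Cov}(X,\bar Y)$ when the $Y_j$ are i.i.d.\ signs of mean $b$ and $X$ is a sign of mean $a$. It is attained by a randomized threshold rule for $\bar Y$. Thus it equals twice the integral over $[(1-a)/2,1]$ of the quantile function of $\sqrt D(\bar Y-b)$. It is continuous and lies in $[0,1]$. By the central limit theorem and the bounded variance,
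\[ \psi_D(a,b)\to2\sqrt{1-b^2}\;\varphi\big(\Phi^{-1}((1-a)/2)\big) \]
locally uniformly on $(-1,1)^2$. At $a=b=\pm\sqrt\varrho$ the limit is $\psi=2\sqrt{2d}\,\varphi(\Phi^{-1}(\alpha))$.

For an extension attaining $R_D$, let $a=\E[X|U]$ and $b=\E[Y_1|U]$. Then
\[ \E[ab]\ge\varrho-D^{-1/2}\,\E\psi_D(a,b)\ge\varrho-D^{-1/2}. \]
Since $R_D\ge g(\varrho)$, both inequalities in \eqref{eq:g}, with $s=\varrho-D^{-1/2}$, become tight as $D\to\infty$. Hence $\E(a-b)^2\to0$, and $a^2\to\varrho$ in probability. So $\E\psi_D(a,b)\to\psi$, and \eqref{eq:g} gives
\[ R_D\le g\big(\varrho-(\psi+o(1))D^{-1/2}\big). \]

For the reverse bound, let $D$ be large and choose $\beta\in[0,\sqrt\varrho]$ with $\beta^2+D^{-1/2}\psi_D(\beta,\beta)=\varrho$. Take the threshold rule with $a=b=\beta$, and multiply all variables by an independent uniform sign $U$. This $D$-extension gives $R_D\ge g(\beta^2)$, which matches the upper bound. Finally, $g'(\varrho)=-\frac1{4\sqrt\varrho}\log\frac{1-\alpha}\alpha$.

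4) Proposition \ref{prop:fixed} gives $\bar R_D\ge R_D$. For $D\ge3$ and every $k\ge0$, there is a $D$-regular bipartite graph with $D2^k$ vertices per side and second singular value at most $2\sqrt{D-1}$ \cite{mss}. Suppose such graphs embed with $2^{nR-O(1)}$ vertices per side, and let $a_i,b_i$ be the means of the $i$th letters on the two sides. The average of $x_iy_i$ over the edges is at most $a_ib_i+2/\sqrt D$. Hence $\frac1n\sum_ia_ib_i\ge\varrho-2/\sqrt D-o(1)$. Subadditivity of entropy and \eqref{eq:g} give $R\le g(\varrho-2/\sqrt D)$ for large $D$.
\end{IEEEproof}

For $d=1/4$ we get $R_1=R_2=R_3=1>R_4$, $R_\infty\approx0.601$ and $R_c\approx0.406$.

\textbf{Remark.} For $D\ge2$ and $R_D=1$, the regions $\cR_D$ and $\cR'_D$ differ. Let $R$ be least with $(1,R)\in\cR_D$, so that $R\ge I(X;Y)>0$. Average a corresponding extension over permutations of the $Y_j$; this preserves \eqref{eq:RD}. By conditional independence, $I(X;Y_J|U)$ is then convex in $|J|$, and so it is at most $|J|R/D$. Hence $(1,R/D)\in\cR'_D\setminus\cR_D$.

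\end{document}
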